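# Semidefinite Programming versus Burer-Monteiro Factorization beyond Rank One: A Classification of Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank positive semidefinite matrix can be completed by semidefinite programming (SDP) or by local search on the Burer-Monteiro (B-M) factorization. Known examples suggest that each method beats the other on some observation patterns. For every rank $r\ge2$, we classify the patterns on which B-M gradient flow recovers almost every matrix from almost every initial point. The classification covers all block patterns. It also covers all patterns, of any shape, that determine a generic matrix of rank $D(r)$, where $D(r)$ is independent of the dimension. Among these, B-M succeeds exactly on the Nyström patterns, which consist of at least $r$ complete rows and columns. On every other identifiable pattern in these classes, every descent method for every loss fails on an open set of ground truths and initial points. Two missing diagonal entries already cause this failure. SDP solves all Nyström patterns and many others, and we determine exactly which block patterns it solves. Thus SDP strictly dominates B-M on both classes.

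## 1 Introduction

In many applications of matrix completion, the observed positions are dictated by a sensor network, an experimental design, or the overlap between data sets. The pattern is known in advance and the matrix is not. One then wants to know which method can be trusted on that pattern.

Yalçın, Ma, Lavaei, and Sojoudi (2023) compared the two standard methods from this viewpoint. They gave block patterns on which SDP is exact and B-M has many spurious local minima. In the other direction, they gave rank-one problems on chains and odd cycles for which SDP fails and B-M has no spurious local minima. They concluded that neither method outperforms the other. This paper replaces examples by a classification and reaches a different conclusion for ranks above one.

### 1.1 Problem Formulation

A *pattern* is a symmetric set $\Omega\subseteq[n]\times[n]$. We regard it as a graph on $[n]$ whose loops are the observed diagonal entries. The ground truth is $M^*=ZZ^T$ with $Z\in\mathbb R^{n\times r}$. The SDP formulation is

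$$\min_M\ \operatorname{tr}M\quad\text{s.t.}\quad M_\Omega=M^*_\Omega,\quad M\succeq0. \tag{1}$$

The B-M formulation is

$$\min_{X\in\mathbb R^{n\times r}}\ g\big[(XX^T-M^*)_\Omega\big], \tag{2}$$

where a *loss* $g$ is any continuous function with $g(0)=0$ and $g>0$ elsewhere. For the squared loss, the objective and its gradient flow are

$$f(X)=\tfrac14\|(XX^T-M^*)_\Omega\|_F^2,\qquad \dot X=-(XX^T-M^*)_\Omega X. \tag{3}$$

The flow exists for all $t\ge0$, since $\|X(t)-X(0)\|_F^2\le t f(X(0))$.

**Definition 1.** *SDP solves* $\Omega$ if $ZZ^T$ is the unique solution of (1) for almost every $Z$. *B-M solves* $\Omega$ if the flow (3) satisfies $X(t)X(t)^T\to ZZ^T$ for almost every pair $(Z,X(0))$.

**Definition 2.** A pattern $\Omega$ is

- a *Nyström pattern* if its missing entries are exactly $S\times S$ for a possibly empty set $S$ with $|S|\le n-r$;
- a *block pattern* if $[n]$ can be partitioned into groups of size at least $r$ so that each resulting block is fully observed or fully missing;
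- *$D$-redundant* if every row has at least $D$ observed entries, and deleting fewer than $D$ vertices never leaves a bipartite graph.

The observed blocks of a block pattern define its *block graph*, whose vertices are the groups. A graph with a loop is not bipartite.

Redundancy is an oversampling condition: for $n>D$, every pattern that determines a generic matrix of rank $D$ is $D$-redundant. Indeed, a row of the factor with fewer than $D$ observations can be moved without changing the data. Suppose next that deleting fewer than $D$ vertices leaves a bipartite graph. Rotate the factor so that its last column vanishes on the deleted vertices. Multiplying that column by $\lambda$ on one side and by $1/\lambda$ on the other then preserves the data.

### 1.2 Background and Related Work

Both methods have guarantees for incoherent matrices under random sampling (Candès and Recht 2009; Ge, Lee, and Ma 2016). For fixed patterns, identifiability has been studied through rigidity theory and algebraic matroids (Singer and Cucuringu 2010; Király, Theran, and Tomioka 2015). Bishop and Yu (2014) recover a matrix from overlapping principal blocks. Cosse and Demanet (2021) solve rank-one completion by a higher-order SDP. These works do not determine the patterns on which local search succeeds.

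The closest negative result is due to Yalçın, Zhang, Lavaei, and Sojoudi (2022). They obtain spurious local minima by flipping signs on an independent set of observed diagonal blocks.

Local search can also fail when there are no spurious local minima. Razin and Cohen (2020) used the sign of a determinant to force divergence in a $2\times2$ completion problem. Josz and Li (2023) gave a rank-one $2\times2$ example with a spurious local minimum at infinity. Our barriers develop these sign arguments, and they are a robust form of the spurious valleys of Venturi, Bandeira, and Bruna (2019).

For fully observed rectangular factorizations, convergence proofs bound the trajectory by a conservation law (Bah et al. 2022). That law does not hold on Nyström patterns, so a different argument is needed.

### 1.3 Our Contributions

1. For every $r\ge2$, we prove that B-M solves a block pattern or a $D(r)$-redundant pattern only if it is a Nyström pattern. The obstruction does not depend on the loss or the descent method.
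2. We prove the converse for every rank, without incoherence, regularization, or a special initialization.
3. We characterize the block patterns solved by SDP, and deduce that SDP strictly dominates B-M on both classes.

## 2 Notations

We write $x_i\in\mathbb R^r$ for row $i$ of $X$, viewed as a column, and $X_I$ for the rows indexed by $I$. The submatrix of $M$ with rows $I$ and columns $J$ is $M[I,J]$. The identity matrix is $\mathrm{Id}$, and $e_i$ is a coordinate vector. The matrix $E_\Omega$ agrees with $E$ on $\Omega$ and is zero elsewhere, and $\|E\|_\Omega=\|E_\Omega\|_F$. Let $\mathcal M_r$ be the set of $n\times n$ positive semidefinite matrices of rank at most $r$.

Edges include loops unless stated otherwise. An *independent set* contains no edge and no loop. In a *clique*, any two distinct vertices are adjacent. Two disjoint vertex sets are *joined* if all edges between them are present, and *anticomplete* if none is. An observed entry is *covered* if it lies in a fully observed $r\times r$ submatrix. A vertex is covered if its row contains a covered entry.

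## 3 Limits of the B-M Method

Our main result is the following classification.

**Theorem 1.** *For every $r\ge2$ there is an integer $D(r)$ with the following property. Let $\Omega$ be a block pattern or a $D(r)$-redundant pattern, of any size. Then B-M solves $\Omega$ if and only if $\Omega$ is a Nyström pattern.*

The two directions are developed below. The proofs are in the appendices.

### 3.1 B-M Fails on Non-Nyström Patterns

We begin with a small instance that shows the mechanism.

**Example 1.** Let $n=4$ and $r=2$, and observe everything except the entries $(1,1)$ and $(2,2)$. For small $\tau>0$, take

$$Z=\begin{bmatrix}1&2\\1&1\\\tau&0\\-3\tau^2&2\tau^2\end{bmatrix},\qquad X(0)=\begin{bmatrix}1&1\\1&2\\\tau&0\\3\tau^2&-2\tau^2\end{bmatrix}.$$

The only observed errors are at $(3,4)$ and $(4,3)$, and they equal $6\tau^3$. The two observed submatrices

$$M^*[\{1,2\},\{3,4\}]=\begin{bmatrix}\tau&\tau^2\\\tau&-\tau^2\end{bmatrix},\qquad M^*[\{1,3\},\{2,3\}]=\begin{bmatrix}3&\tau\\\tau&\tau^2\end{bmatrix}$$

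have smallest singular values of order $\tau^2$. Hence neither $\det X_{\{1,2\}}$ nor $\det X_{\{1,3\}}$ can vanish while the residual is $O(\tau^3)$. Their product is negative at $X(0)$ and positive at every factor of $M^*$, so descent cannot reach the ground truth. SDP is exact on this instance by Theorem 4(a).

To generalize the example, define the *barrier* between $M,M'\in\mathcal M_r$ as

$$\beta_\Omega(M,M')=\inf_{N(\cdot)}\ \max_{0\le t\le1}\|N(t)-M\|_\Omega,$$

where $N(\cdot)$ ranges over continuous paths in $\mathcal M_r$ from $M$ to $M'$.

**Definition 3.** The pattern $\Omega$ is *trapped* if for every $\eta>0$ there are $M,M'\in\mathcal M_r$ with $\|M'-M\|_\Omega<\eta\,\beta_\Omega(M,M')$.

A *descent path* is a continuous path $X(t)$, $t\ge0$, along which the objective (2) never exceeds its initial value.

**Lemma 1.** *If $\Omega$ is trapped, then for every loss there is a nonempty open set of pairs $(Z,X(0))$ for which no descent path satisfies $X(t)X(t)^T\to ZZ^T$.*

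**Proposition 1.** *Let $r\ge2$ and $c_r=(r+1)(r+2)/2$. A pattern is trapped if it contains any of the following.*

1. *Two nonempty anticomplete subgraphs, each of minimum degree at least $c_r$, not counting loops.*
2. *A covered vertex $a$ and a covered entry $(c,d)$, possibly with $c=d$, such that $(a,c),(a,d)\notin\Omega$.*
3. *Two joined independent sets of size $r$, and a further vertex adjacent to all their vertices.*
4. *A clique consisting of two unlooped vertices together with either $r$ looped vertices or $2r-1$ arbitrary vertices.*
5. *A set of $r$ vertices joined to the endpoints of $r+1$ vertex-disjoint edges, two of which are anticomplete.*

Case 1 handles sparse patterns, which may have no fully observed $r\times r$ submatrix. There we show that some polynomial in the observed entries controls the sign of an $r\times r$ determinant. Cases 3 and 4 are the ones that need $r\ge2$.

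The proof of case 2 also works for $r=1$. It shows that the chains with $n\ge3$ and the odd cycles with $n\ge5$ of Yalçın et al. (2023) are trapped. The absence of spurious local minima on those patterns therefore does not imply that B-M solves them.

A Ramsey-type argument shows that these five configurations suffice for the classification.

**Theorem 2.** *Let $r\ge2$.*

*(a) There is $D(r)$ such that every $D(r)$-redundant pattern is trapped or is a Nyström pattern.*

*(b) Every block pattern is trapped, is a Nyström pattern, is bipartite, or has an empty row.*

In the last two cases of (b), the data do not determine a generic ground truth.

### 3.2 B-M Succeeds on Nyström Patterns

For a Nyström pattern with missing block $S\times S$, write $A=Z_{[n]\setminus S}$ and $B=Z_S$.

**Theorem 3.** *Suppose that $\operatorname{rank}A=r$. If $S\ne\emptyset$, suppose also that no eigenvector of $A^TA$ lies in $\ker B$. Then every trajectory of (3) has finite length, and $X(t)X(t)^T\to ZZ^T$ for almost every $X(0)$.*

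The assumptions hold for almost every $Z$, and whenever $A$ and $B$ both have rank $r$. The main difficulty is that $f$ is not coercive. We bound the squared radius of a trajectory in terms of its length. A theorem of D'Acunto and Kurdyka (2021) bounds the length by a multiple of the radius, so both quantities are finite.

## 4 Dominance of the SDP Approach

**Theorem 4.** *(a) If a set $C$ of rows is fully observed and $\operatorname{rank}Z_C=r$, then $ZZ^T$ is the unique solution of (1).*

*(b) SDP solves a block pattern if and only if its block graph is connected and every vertex of that graph has a loop or a looped neighbor.*

The sufficiency arguments are a factored form of the Schur complement argument of Yalçın et al. (2023). Theorems 1 and 4 together give the comparison.

**Corollary 1.** *Let $r\ge2$. Among block patterns, and among $D(r)$-redundant patterns, those solved by B-M form a proper subset of those solved by SDP.*

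Inclusion follows from Theorem 1 and Theorem 4(a). For strictness, take three groups of size at least $\max\{r,D(r)\}$ whose block graph is a path with all loops. SDP solves this pattern by Theorem 4(b), and it is not a Nyström pattern.

The gap is large. When all diagonal blocks are observed, SDP solves every connected block graph, whereas B-M solves only the complete one.

## 5 Conclusions

For ranks above one, we classified the block patterns and the redundant patterns on which B-M works for almost every ground truth. They are the Nyström patterns, all of which SDP also solves. On the other identifiable patterns in these classes, changing the loss or the descent method does not remove the failure.

The results have three limits. First, $D(r)$ comes from Ramsey-type theorems and is large. We conjecture that Theorem 1 holds for every pattern, but we have not proved this for non-block patterns that have a row with few observations or are nearly bipartite. Second, the bad ground truths form an open set but may be highly coherent or ill-conditioned, so the results are consistent with the guarantees for incoherent matrices. Third, we treat search rank $r$ without regularization.

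## References

Bah, B.; Rauhut, H.; Terstiege, U.; and Westdickenberg, M. 2022. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 11(1).

Bishop, W. E.; and Yu, B. M. 2014. Deterministic symmetric positive semidefinite matrix completion. In *NeurIPS*.

Candès, E. J.; and Recht, B. 2009. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9(6).

Cosse, A.; and Demanet, L. 2021. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Foundations of Computational Mathematics*, 21.

D'Acunto, D.; and Kurdyka, K. 2021. Bounding the length of gradient trajectories. *Annales Polonici Mathematici*, 127.

Ge, R.; Lee, J. D.; and Ma, T. 2016. Matrix completion has no spurious local minimum. In *NeurIPS*.

Josz, C.; and Li, X. 2023. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536.

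Király, F. J.; Theran, L.; and Tomioka, R. 2015. The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research*, 16.

Lee, J. D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M. I.; and Recht, B. 2019. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176.

Nguyen, T.; Scott, A.; and Seymour, P. 2024. On a problem of El-Zahar and Erdős. *Journal of Combinatorial Theory, Series B*, 165.

Razin, N.; and Cohen, N. 2020. Implicit regularization in deep learning may not be explainable by norms. In *NeurIPS*.

Singer, A.; and Cucuringu, M. 2010. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31(4).

Venturi, L.; Bandeira, A. S.; and Bruna, J. 2019. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20.

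Villányi, S. 2025. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. *Journal of Combinatorial Theory, Series B*, 173.

Yalçın, B.; Ma, Z.; Lavaei, J.; and Sojoudi, S. 2023. Semidefinite programming versus Burer-Monteiro factorization for matrix sensing. In *AAAI*.

Yalçın, B.; Zhang, H.; Lavaei, J.; and Sojoudi, S. 2022. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. In *AISTATS*.

## A Appendices

### A.1 Proof of Lemma 1

Let $\gamma>0$ be the minimum of $g$ over residuals of norm one. Choose $\eta\in(0,1)$ such that $g<\gamma$ on residuals of norm less than $\eta$. By homogeneity, there are $M=Z_0Z_0^T$ and $M'=X_0X_0^T$ with $\beta_\Omega(M,M')=3$ and $\|M'-M\|_\Omega<\eta$.

Let $(Z,X(0))$ be sufficiently close to $(Z_0,X_0)$. Then the initial residual has norm less than $\eta$. Also, the segments $[Z_0,Z]$ and $[X_0,X(0)]$ give paths in $\mathcal M_r$ that stay within $\Omega$-distance one of $M$.

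A descent path keeps its loss below $\gamma$, so its residual never reaches norm one. It therefore stays within $\Omega$-distance two of $M$. If $X(t)X(t)^T\to ZZ^T$, we can append this limit and attach the two segments. This gives $\beta_\Omega(M,M')\le2$, a contradiction. ∎

### A.2 Proof of Proposition 1

We need three lemmas.

**Lemma 2.** *Let $I,J,I',J'$ have size $r$, with $I\times J\subseteq\Omega$ and $I'\times J'\subseteq\Omega$. If $M,M'\in\mathcal M_r$ and $\det M[I,I']\cdot\det M'[I,I']<0$, then*

$$\beta_\Omega(M,M')\ge\min\{\sigma_{\min}(M[I,J]),\ \sigma_{\min}(M[I',J'])\}.$$

*Proof.* Every path from $M$ to $M'$ contains a point $N=XX^T$ with $0=\det N[I,I']=\det X_I\det X_{I'}$. At that point $N[I,J]$ or $N[I',J']$ is singular. The distance from a square matrix to the singular matrices is its smallest singular value. ∎

**Lemma 3.** *Given weights $\omega_i\in\{0,1,2,3\}$, let $\Omega'=\{(i,j)\in\Omega:\omega_i+\omega_j\le2\}$. If $M,M'\in\mathcal M_r$ agree on $\Omega'$ and $\beta_{\Omega'}(M,M')>0$, then $\Omega$ is trapped.*

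*Proof.* Let $T=\operatorname{diag}(\tau^{\omega_i})$ with $0<\tau<1$. The map $N\mapsto TNT$ is a homeomorphism of $\mathcal M_r$, and $\|TET\|_\Omega\ge\tau^2\|E\|_{\Omega'}$ for every $E$. Thus

$$\beta_\Omega(TMT,TM'T)\ge\tau^2\beta_{\Omega'}(M,M'),\qquad \|T(M'-M)T\|_\Omega\le\tau^3\|M'-M\|_F.$$

Let $\tau\to0$. ∎

Whenever we use Lemma 3, vertices outside the configuration receive weight $3$ and zero rows. Vertices inside it receive weight $0$ unless stated otherwise.

The next lemma adapts the random-ordering count that Villányi (2025) used for rigidity matroids.

**Lemma 4.** *Let $H$ be a loopless graph on $h\ge1$ vertices with minimum degree at least $c_r$. There are a set $J$ of $r$ vertices and a polynomial $\pi$ in the entries indexed by the edges of $H$ with the following properties. The function $\pi(XX^T)$ is not identically zero on $\mathbb R^{h\times r}$, and it vanishes whenever $\det X_J=0$.*

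*Proof.* Treat the entries of $X$ as indeterminates and put $y_{ij}=x_i^Tx_j$. For a vertex $a$, let $\mathcal R_a$ be the real algebra generated by the $y_{ij}$ on the edges of $H-a$.

Suppose that, for every $a$ and every set $T$ of $r+1$ neighbors of $a$, the elements $(y_{aj})_{j\in T}$ are algebraically independent over $\mathcal R_a$. Order the vertices, and let $b_a$ be the number of neighbors preceding $a$. Adding the vertices one at a time produces $\sum_a\min\{b_a,r+1\}$ algebraically independent elements of $\mathbb R[X]$. This sum is therefore at most $rh$. For a uniformly random order, however, $b_a$ is uniform on $\{0,\dots,\deg a\}$, so

$$\mathbb E\min\{b_a,r+1\}=r+1-\frac{c_r}{\deg a+1}>r.$$

This is a contradiction.

Hence there are $a$, $T$ and a nonzero polynomial $p\in\mathcal R_a[s_j:j\in T]$ with $p(X_Tx_a)=0$ identically. Let $X'$ be $X$ without row $a$. The coefficients of $p$ do not involve $x_a$, so $p$ vanishes on the column space of $X_T$ over the field $\mathbb R(X')$. That space is the kernel of the linear form

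$$\ell(s)=\sum_{j\in T}\pm\det(X_{T\setminus\{j\}})\,s_j,$$

with alternating signs. Thus $\ell$ divides $p$ over $\mathbb R(X')$.

The coefficients of $\ell$ are irreducible and pairwise nonproportional, so they have no common factor. By Gauss's lemma, $\ell$ divides $p$ in $\mathbb R[X'][s]$. Let $\pi\in\mathcal R_a$ be the leading coefficient of $p$ in a lexicographic order. It is nonzero and divisible by the leading coefficient of $\ell$, which is $\pm\det X_J$ for some $J\subset T$. ∎

We now treat the five cases.

**Case 1.** Apply Lemma 4 to the two subgraphs to obtain $(J_1,\pi_1)$ and $(J_2,\pi_2)$. Choose $M=XX^T$ with $\pi_1(M)\pi_2(M)\ne0$. Obtain $M'$ by applying a reflection of $\mathbb R^r$ to the rows of the second subgraph. Since the subgraphs are anticomplete, $M$ and $M'$ agree on $\Omega'$.

The nonzero numbers $\det M[J_1,J_2]$ and $\det M'[J_1,J_2]$ have opposite signs. Every connecting path therefore contains a point where $\pi_1$ or $\pi_2$ vanishes. These polynomials depend only on entries in $\Omega'$, so $\beta_{\Omega'}(M,M')>0$. Lemma 3 applies.

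**Case 2.** Choose fully observed $r\times r$ submatrices $I\times J$ and $I'\times J'$ with $a\in I$, $c\in I'$ and $d\in J'$. The two missing entries imply $a\notin I'\cup J'$ and $c,d\notin J$. Choose $b\in J$, taking $b=a$ if $a\in J$.

Let $v$ be the indicator vector of $\{c,d\}$. Let $Y\in\mathbb R^{n\times(r-1)}$ have row $a$ equal to zero and all other rows generic. Then the four matrices

$$Y_{I\setminus\{a\}},\qquad Y_{J\setminus\{b\}},\qquad [Y\ \ v]_{I'},\qquad [Y\ \ v]_{J'}$$

are invertible. Put $w=\tau^{-1}e_a+\tau e_b$ if $b\ne a$, and $w=e_a$ otherwise. Define $X^\pm=[Y\ \ v\pm w]$ and $M^\pm=X^\pm(X^\pm)^T$.

We have $M^+-M^-=2(vw^T+wv^T)$. Since $(a,c)$ and $(a,d)$ are missing, $\|M^+-M^-\|_\Omega=O(\tau)$.

Row $a$ of $M^+[I,J]$ is the coordinate vector of $b$. The other rows tend to $Y_{I\setminus\{a\}}Y_J^T$ as $\tau\to0$. Hence $M^+[I,J]$ has an invertible limit. So does $M^+[I',J']$, whose limit is $[Y\ \ v]_{I'}[Y\ \ v]_{J'}^T$.

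Row $a$ of $X^\pm$ is $(0,\dots,0,\pm w_a)$, so $\det X^+_I=-\det X^-_I\ne0$. The determinants $\det X^\pm_{I'}$ have the same nonzero limit. By Lemma 2, $\beta_\Omega(M^+,M^-)$ stays bounded away from zero as $\tau\to0$. Thus $\Omega$ is trapped.

**Case 3.** Let the independent sets be $I=\{i_1,\dots,i_r\}$ and $J=\{j_1,\dots,j_r\}$, and let $k$ be the further vertex. For $N=XX^T$, write

$$P=N[I,J]=X_IX_J^T,\qquad u=X_Ix_k,\qquad v=X_Jx_k.$$

If $P$ is invertible, then

$$v^TP^{-1}u=\|x_k\|^2\ge0. \tag{4}$$

Conversely, every triple $(\mathrm{Id},u,v)$ with $u^Tv>0$ occurs. To see this, put

$$\Sigma=\frac{uu^T}{u^Tv}+\mathrm{Id}-\frac{vv^T}{\|v\|^2}.$$

Then $\Sigma\succ0$ and $\Sigma v=u$, so we can take $X_I=\Sigma^{1/2}$, $X_J=\Sigma^{-1/2}$ and $x_k=\Sigma^{-1/2}u$.

Let $M^\pm$ realize $P=\mathrm{Id}$, $u=\pm2e_1+e_2$ and $v=\pm2e_1-e_2$. Set $\omega_k=2$ and $\omega_{i_1}=\omega_{j_1}=1$. Then $\Omega'$ records exactly $P$ and the coordinates $u_m,v_m$ with $m\ge2$. The matrices $M^\pm$ agree there.

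Suppose that a connecting path stays within $\Omega'$-distance $\varepsilon$ of $M^+$. For small $\varepsilon$, the vector $z=P^{-1}u$ is continuous along the path, and $z_1$ passes from $2$ to $-2$. At a point with $z_1=0$, the last $r-1$ equations of $Pz=u$ give $z=e_2+O(\varepsilon)$. Then

$$v^Tz=\sum_{m\ge2}v_mz_m=-1+O(\varepsilon),$$

which contradicts (4). Hence $\beta_{\Omega'}(M^+,M^-)>0$, and Lemma 3 applies.

**Case 4.** Let $k,s$ be the two unlooped vertices, and let $q$ be one of the other vertices. From the rest choose $I=\{i_1,\dots,i_{r-1}\}$ and $J=\{j_1,\dots,j_{r-1}\}$. In the looped case take $i_m=j_m$, and otherwise take $I$ and $J$ disjoint. In both cases $I\times J\subseteq\Omega$. Define $M$ by the rows

$$x_{i_m}=x_{j_m}=e_m,\qquad x_k=e_1+2e_r,\qquad x_s=e_1+e_r,\qquad x_q=-3e_1+2e_r.$$

Define $M'$ by exchanging $x_k$ and $x_s$ and negating $x_q$. Up to symmetry, the two matrices differ only at $(k,k)$, $(s,s)$, $(q,i_1)$ and $(q,j_1)$. With $\omega_q=2$ and $\omega_{i_1}=\omega_{j_1}=1$, they agree on $\Omega'$.

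Put $I_1=I\cup\{k\}$ and $I_2=(I\setminus\{i_1\})\cup\{k,s\}$. The submatrices $I_1\times(J\cup\{s\})$ and $I_2\times(J\cup\{q\})$ lie in $\Omega'$ and are invertible at $M$. Passing to $M'$ preserves the sign of $\det X_{I_1}$ and reverses the sign of $\det X_{I_2}$. Lemma 2 gives $\beta_{\Omega'}(M,M')>0$, and Lemma 3 applies.

**Case 5.** Let the set be $B=\{b_1,\dots,b_r\}$. Label the edges $c_md_m$ for $0\le m\le r$ so that edges $0$ and $r$ are anticomplete. Define $M^\pm$ by

$$x_{b_m}=x_{c_m}=x_{d_m}=e_m\quad(1\le m\le r),\qquad x_{c_0}=x_{d_0}=\pm e_r.$$

The only observed differences are between $b_r$ and $\{c_0,d_0\}$. With $\omega_{b_r}=2$ and $\omega_{c_0}=\omega_{d_0}=1$, the two matrices agree on $\Omega'$.

Every connecting path contains a point $N=XX^T$ with $N_{b_rc_0}+N_{b_rd_0}=0$. Suppose that $\|N-M^+\|_{\Omega'}\le\varepsilon$ with $\varepsilon$ small. Let $F$ and $F'$ have rows $x_{c_m}^T$ and $x_{d_m}^T$ for $1\le m\le r$. Both $U=FX_B^T$ and $U'=F'X_B^T$ equal $\mathrm{Id}+O(\varepsilon)$. In particular, $\Sigma=(X_BX_B^T)^{-1}\succ0$ exists, and

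$$r+O(\varepsilon)=\operatorname{tr}(FF'^T)=\operatorname{tr}(\Sigma U'^TU)\ge(1-O(\varepsilon))\operatorname{tr}\Sigma.$$

Thus $\operatorname{tr}\Sigma\le2r$. The vector $w=(x_{c_0}+x_{d_0})/2$ satisfies $X_Bw=O(\varepsilon)$, so

$$1-\varepsilon\le x_{c_0}^Tx_{d_0}\le\|w\|^2=(X_Bw)^T\Sigma(X_Bw)=O(\varepsilon^2).$$

This is impossible for small $\varepsilon$. Hence $\beta_{\Omega'}(M^+,M^-)>0$, and Lemma 3 applies. ∎

### A.3 Proof of Theorem 2

Case numbers refer to Proposition 1.

**Part (a).** We use the following theorem of Nguyen, Scott, and Seymour (2024).

> For all $t,c\ge1$ there is $d$ such that every simple graph of minimum degree at least $d$ contains either $K_{t,t}$ as a subgraph, or two anticomplete subgraphs, both of minimum degree at least $c$.

Let $d$ be this constant for $t=r$ and $c=c_r$. By Ramsey's theorem, choose $h$ so that every simple graph on $h-r$ vertices has a clique of size $2r+1$ or an independent set of size $r$. Then choose $m\ge r+1$ so that every four-coloring of the pairs from $[m]$ has a monochromatic subset of size $2h$. Set

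$$D(r)=\max\{d,4m\}+2r.$$

Let $\Omega$ be $D(r)$-redundant and not trapped. By case 1, every nonempty subgraph of minimum degree at least $d$, not counting loops, contains $K_{r,r}$.

*Step 1: every vertex is covered.* Fix a copy of $K_{r,r}$ with sides $A$ and $B$. Let $P$ be the set of vertices adjacent to all of $B$, and let $Q$ be the set of vertices adjacent to all of $A$. All vertices of $P\cup Q$ are covered. A vertex outside $P\cup Q$ is adjacent to neither end of some entry in $A\times B$, so it is not covered, by case 2.

A vertex with $r$ neighbors in $Q$ is covered, because those neighbors are also adjacent to all of $A$. The same holds for $P$. Hence an uncovered vertex has at most $2r-2$ neighbors in $P\cup Q$.

If uncovered vertices existed, they would induce a subgraph of minimum degree at least $D(r)-1-(2r-2)\ge d$. That subgraph would contain $K_{r,r}$, whose vertices are covered. This contradiction proves $P\cup Q=[n]$.

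*Step 2: there is a clique of $r$ looped vertices.* Take a maximal family of vertex-disjoint edges in $P\setminus B$, and another in $Q\setminus A$. Suppose both have fewer than $m$ edges. Deleting their endpoints and $A\cup B$ removes fewer than $4m+2r$ vertices and leaves a union of two independent sets. This contradicts redundancy.

By symmetry, we may assume that $P\setminus B$ contains vertex-disjoint edges $c_1d_1,\dots,c_md_m$. By case 5, no two of them are anticomplete. Color each pair $i<j$ by a type of edge that is present, chosen from

$$c_ic_j,\qquad c_id_j,\qquad d_ic_j,\qquad d_id_j.$$

The first and second halves of a monochromatic set of size $2h$ give joined sets $A_1,A_2\subseteq P\setminus B$, each of size $h$.

Suppose that $P\setminus B$ has at most $r$ looped vertices. Each $A_i$ then has at least $h-r$ unlooped vertices. These contain no clique of size $2r+1$, by case 4, so they contain an independent set of size $r$. The two independent sets and any vertex of $B$ form case 3, a contradiction.

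Thus $P\setminus B$ has at least $r+1$ looped vertices. Case 5, applied to their loops, shows that any two of them are adjacent. Let $C$ consist of $r$ of them.

*Step 3: the pattern is Nyström.* Every loop in $C$ is covered. By Step 1 and case 2, every vertex is adjacent to all of $C$. It follows that every other loop is covered as well. By case 2 again, every looped vertex is adjacent to all vertices.

Two adjacent unlooped vertices would form case 4 together with $C$. Hence the set $S$ of unlooped vertices is independent. The missing entries are exactly $S\times S$, and $|S|\le n-r$.

**Part (b).** Let $\Omega$ be a block pattern that has no empty row and is not trapped. All vertices and all observed entries are covered. By case 2,

$$(a,c),(a,d)\notin\Omega\quad\Longrightarrow\quad(c,d)\notin\Omega,$$

including when $c=d$. The missing pairs therefore form a symmetric and transitive relation. Hence the missing entries are $\bigcup_{i=1}^kS_i\times S_i$ for disjoint nonempty sets $S_i$, each of which is a union of groups.

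If $k\le1$, then $\Omega$ is a Nyström pattern. If $k\ge2$, then $S_1$ and $S_2$ are joined independent sets of size at least $r$. Any vertex outside $S_1\cup S_2$ would give case 3. So $S_1\cup S_2=[n]$, and $\Omega$ is bipartite. ∎

### A.4 Proof of Theorem 3

Write $U=X_{[n]\setminus S}$ and $V=X_S$. Terms involving $V$ are absent if $S=\emptyset$. Put

$$R_0=UU^T-AA^T,\qquad R_1=UV^T-AB^T.$$

Then $f=\frac14\|R_0\|_F^2+\frac12\|R_1\|_F^2$, and its partial gradients are

$$G_U=R_0U+R_1V,\qquad G_V=R_1^TU.$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{col}(A)^\perp$. Since $\Pi A=0$,

$$\langle\Pi U,G_U\rangle=\|\Pi UU^T\|_F^2+\|\Pi UV^T\|_F^2. \tag{5}$$

*Step 1: trajectories have finite length.* Below, $K$ denotes constants that depend on $Z$ and $X(0)$ but not on time. Since $f$ is nonincreasing, $U$ and $UV^T$ remain bounded. Direct differentiation gives

$$\frac d{dt}\big(\|V\|_F^2-\|U\|_F^2\big)=2\langle R_0,UU^T\rangle. \tag{6}$$

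At a fixed time, take a singular value decomposition $U=\sum_j\sigma_ju_jw_j^T$ with $\sigma_j>0$. Then

$$\langle R_0,UU^T\rangle=\sum_j\theta_j,\qquad \theta_j=\sigma_j^2u_j^TR_0u_j=\sigma_j^2\big(\sigma_j^2-\|A^Tu_j\|^2\big).$$

Let $\alpha=\lambda_{\min}(A^TA)>0$. Each index falls under at least one of the following cases.

- If $\sigma_j^2\ge\alpha/2$, then $Vw_j=VU^Tu_j/\sigma_j$ is bounded. Hence
$$\theta_j=\sigma_ju_j^TG_Uw_j-(G_Vw_j)^TVw_j\le K\|\nabla f\|_F.$$
- If $\sigma_j^2<\alpha/2$ and $\|\Pi u_j\|^2\le1/2$, then $\|A^Tu_j\|^2\ge\alpha/2$, so $\theta_j\le0$.
- If $\|\Pi u_j\|^2>1/2$, then $\theta_j\le\sigma_j^4\le2\sigma_j^4\|\Pi u_j\|^2$.

Summing gives $\langle R_0,UU^T\rangle\le K\|\nabla f\|_F+2\|\Pi UU^T\|_F^2$. Together with (5) and (6), this yields

$$\frac d{dt}\big(\|V\|_F^2-\|U\|_F^2+2\|\Pi U\|_F^2\big)\le K\|\dot X\|_F.$$

Let $L(t)$ be the length of the trajectory up to time $t$, and let $\rho(t)=\max_{s\le t}\|X(s)\|_F$. Integrating, and using that $U$ is bounded, we obtain

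$$\rho(t)^2\le K(1+L(t)).$$

D'Acunto and Kurdyka (2021) prove the following. A gradient trajectory of a polynomial that lies in a ball of radius $\rho$ has length at most $\kappa\rho$, where $\kappa$ depends only on the degree and the number of variables. Therefore $\rho(t)^2\le K(1+\kappa\rho(t))$. Both $\rho(t)$ and $L(t)$ are bounded, so $X(t)$ converges. Its limit is a critical point.

*Step 2: every critical point with $XX^T\ne ZZ^T$ is a strict saddle.* At a critical point, (5) gives $\Pi U=0$. Thus $U=AP$ for some $P\in\mathbb R^{r\times r}$.

Suppose that $P$ is invertible. Then $G_V=(VP^T-B)A^TAP=0$ gives $VP^T=B$ and $R_1=0$. Next, $G_U=A(PP^T-\mathrm{Id})A^TAP=0$ gives $PP^T=\mathrm{Id}$. Hence $X=ZP$ and $XX^T=ZZ^T$.

Suppose that $P$ is singular, and choose a unit vector $w$ with $Uw=0$. For vectors $a$ and $b$, the coefficient of $t^2$ in $f(U+taw^T,V+tbw^T)$ is

$$\tfrac12a^TR_0a+a^TR_1b+\tfrac12\|a\|^2\|Vw\|^2. \tag{7}$$

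If $R_1\ne0$, choose $a$ with $R_1^Ta\ne0$, and let $b$ be a large negative multiple of $R_1^Ta$. Then (7) is negative.

If $R_1=0$, then $R_0U=0$. So $\operatorname{col}(U)$ is a proper subspace of $\operatorname{col}(A)$ that is invariant under $AA^T$. Choose an eigenvector $a\in\operatorname{col}(A)$ of $AA^T$ orthogonal to $\operatorname{col}(U)$. Then $A^Ta$ is an eigenvector of $A^TA$. If $S\ne\emptyset$, we get $0=R_1^Ta=-BA^Ta$, contrary to the assumption. If $S=\emptyset$, then (7) equals $-\frac12\|A^Ta\|^2<0$.

*Step 3: strict saddles are avoided.* We use the following result of Lee et al. (2019). For a $C^1$ map with everywhere invertible Jacobian, only a null set of initial points converges to fixed points at which the Jacobian has an eigenvalue of modulus greater than one.

The time-one map of (3) is smooth and has invertible Jacobian. At a strict saddle this Jacobian is $\exp(-\nabla^2f)$, which has such an eigenvalue. Steps 1 and 2 now complete the proof. ∎

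### A.5 Proof of Theorem 1

Theorem 3 shows that B-M solves every Nyström pattern. By Theorem 2, any other pattern in the statement is trapped, has an empty row, or is bipartite.

B-M does not solve a trapped pattern, by Lemma 1. If row $i$ is empty, the flow conserves $\|x_i\|^2$. If the pattern is bipartite with sides $S_1$ and $S_2$, it conserves $\|X_{S_1}\|_F^2-\|X_{S_2}\|_F^2$. Recovery requires the conserved quantity to have the same value at $X(0)$ and at $Z$. This holds only on a null set of pairs. ∎

### A.6 Proof of Theorem 4

Let $YY^T$ be feasible for (1). Suppose that $I\times I$ is observed and $\operatorname{rank}Z_I=r$. From $Y_IY_I^T=Z_IZ_I^T$ we get $Y_I=Z_IQ$ with $QQ^T=\mathrm{Id}$. If $J\times I$ is also observed, then $Y_JQ^T=Z_J$. Consequently,

$$\|Y_J\|_F^2=\|Z_J\|_F^2+\|Y_J-Z_JQ\|_F^2. \tag{8}$$

**Part (a).** Apply (8) with $I=C$ and $J=[n]$. It gives $\operatorname{tr}(YY^T)\ge\operatorname{tr}(ZZ^T)$, with equality only if $Y=ZQ$.

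**Part (b).** Write $Y_j$ and $Z_j$ for the rows in group $j$. For almost every $Z$, all the $Z_j$ have rank $r$.

Assume the condition on the block graph. Then (8) applies to every group, so $ZZ^T$ is optimal. Moreover, any optimal $YY^T$ has $Y_j=Z_jQ_j$ with $Q_jQ_j^T=\mathrm{Id}$. An observed block $(i,j)$ forces $Q_iQ_j^T=\mathrm{Id}$, and hence $\|Q_i-Q_j\|_F^2=0$. By connectivity all the $Q_j$ coincide, so $YY^T=ZZ^T$.

Conversely, suppose that the block graph is disconnected. Negating the rows of one component gives, for almost every $Z$, a different feasible matrix with the same trace.

Finally, suppose that a group $a$ is unlooped and its neighborhood $N(a)$ contains no looped group. Let $m$ be the number of groups and put $\lambda^2=2m$. Append to $Z$ one block of $r$ zero columns for each $j\in N(a)$. In the block belonging to $j$, place $\lambda Z_j$ in the rows of group $j$ and $\lambda^{-1}Z_a$ in the rows of group $a$. Then set the first $r$ columns of group $a$ to zero.

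The resulting factor reproduces every observed block. Its squared Frobenius norm minus that of $Z$ is

$$\Big(\frac{|N(a)|}{2m}-1\Big)\|Z_a\|_F^2+2m\sum_{j\in N(a)}\|Z_j\|_F^2.$$

This is negative on the nonempty open set where $\|Z_a\|_F^2>4m\sum_{j\in N(a)}\|Z_j\|_F^2$. Hence SDP does not solve the pattern. ∎
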